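# Matrix Completion from $O(n)$ Samples in Strictly Linear and in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incoherent $n\times n$ matrix $M$ of bounded rank is observed on the edges of sparse random regular bipartite graphs. Gamarnik, Li and Zhang proved that if its condition number is bounded, then $O(n\log^2(1/\epsilon))$ such entries suffice to approximate $M$ with relative Frobenius error $\epsilon$. Their algorithm takes time $O(n\log^2(1/\epsilon))$ plus one truncated singular value decomposition, for which the standard guarantees are of order $n\log n$.

We determine how the running time of this problem depends on $n$. First, we compute the approximation in expected time $O(n\log(1/\epsilon))$, all spectral computations included, for an arbitrary condition number. The algorithm uses $O(n\log(1/\epsilon))$ samples, with the optimal leading constant. Second, we go below linear time when the condition number is bounded. For any fixed small $\alpha>0$ and any growing $q\le n^{1/2-\alpha}$, preprocessing in time $O(n/q^{1-\alpha})$ makes each entry of the approximation available in time $O(q)$. Preprocessing time $\Omega(n/q)$ is necessary.

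The main tool is a multilevel power method. It stores its iterates on sparse random sets of coordinates and multiplies by colliding signed random walks.

## 1 Introduction

Matrix completion asks for an unknown $n\times n$ matrix $M$ of rank $k$, given a few of its entries. We call $\hat M$ an *$\epsilon$-approximation* if $\|M-\hat M\|_F\le\epsilon\|M\|_F$. Throughout, the rank $k$ and the incoherence parameter $\mu_0$ are fixed and $n\to\infty$.

Under uniform sampling, exact recovery needs order $n\log n$ entries [CT10]. Nuclear norm minimization is now known to succeed with $O(\mu_0kn\log n)$ entries [Har26a, Y+26]. Work on fast algorithms [JNS13, HW14, K+23, CLY26] has led to an algorithm of Hariri [Har26b] with the same sample size and running time $O(\mu_0k^2n\log^2n\log(2k/\epsilon))$.

An approximation can be found from $O(n)$ entries. Keshavan, Montanari and Oh [KMO10] use $O(n/\epsilon^2)$ of them. Gamarnik, Li and Zhang [GLZ17, Theorem 3.1] sample along random regular graphs and use
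$$O\Big(\big(\kappa^2\mu_0^2k^4+\mu_0k\log(1/\epsilon)\big)\,n\log(1/\epsilon)\Big)$$
entries, where $\kappa$ is the condition number. Under an additional isometry condition, Assumption 2 below, they use $O(n\log(1/\epsilon))$ entries.

The running time in [GLZ17] is linear once the leading singular vectors of a sparse matrix are available. That paper charges $O(k)$ operations per nonzero entry for these vectors, which is the cost of one block multiplication. The guarantees for power and Lanczos iterations require order $\log n$ multiplications, because a random start has overlap about $n^{-1/2}$ with the target. To our knowledge, every earlier complete time bound for these sampling models contains at least one factor $\log n$. Our first result removes this factor. Our second shows that even linear time is unnecessary if entries are computed on demand.

**Table 1.** Bounds for fixed $k$ and $\mu_0$. A star means that $\kappa$ must be bounded. In the last row the constants in the time bounds depend on $\epsilon$.

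| Method | Sampling | Samples | Time |
|---|---|---|---|
| [KMO10] | uniform | $O(n/\epsilon^2)$ | $O(n\log n/\epsilon^2)$ |
| [K+23] | uniform | $n\,\mathrm{polylog}(n/\epsilon)$ | $n\,\mathrm{polylog}(n/\epsilon)$ |
| [Har26b] | uniform | $O(n\log n)$ | $O(n\log^2n\log\frac1\epsilon)$ |
| [GLZ17]$^*$ | regular | $O(n\log^2\frac1\epsilon)$ | $O(n\log^2\frac1\epsilon)$ + SVD |
| [GLZ17]$^*$, Assumption 2 | regular | $O(n\log\frac1\epsilon)$ | $O(n\log\frac1\epsilon)$ + SVD |
| Theorem 3.1(a) | regular | $O(n\log\frac1\epsilon)$ | $O(n\log\frac1\epsilon)$ |
| Theorem 3.1(b), Assumption 2 | regular | $O(n)$ | $O(n\log\frac1\epsilon)$ |
| Theorem 3.2$^*$ | regular | $O(n\log\frac1\epsilon)$ | $O(n/q^{1-\alpha})$, then $O(q)$ per entry |

Theorem 3.1 also improves both sample bounds of [GLZ17]. The first becomes $O((\mu_0^2k^4+\mu_0k\log(1/\epsilon))n)$, with no $\kappa$. The second no longer depends on $\epsilon$. These results concern patterns of bounded degree. If whole rows and columns may be sampled, other methods apply [XJZ15].

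Several ingredients have precedents. Adding singular directions of the residual in stages is the approach of Hardt and Wootters [HW14]. Dropping rows and columns and later restoring them by regression is central to Kelner et al. [K+23]. Completion on expanders is studied under stronger incoherence conditions in [BJ14, BV19, XLL24].

Collisions of random walks, and the birthday argument for lower bounds, go back to Goldreich and Ron [GR00, GR02]. Gluch et al. [G+21] use collisions to access spectral embeddings of graphs in sublinear time, with a trade-off of the same shape as ours; see also [KKW26]. Those bounds carry overheads that grow with $n$, so they do not give linear time for all $n$ rows. Our routine is a noisy power method in the sense of [HP14]. Its new features are a schedule of levels whose costs form a geometric series, and a volume argument that tolerates noise far above the initial overlap.

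Section 2 describes the model, Section 3 states the algorithm and the theorems, and Section 4 proves them. Section 5 lists open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{2,\infty}$ for the largest row norm. The $i$th row of $U$ is $u_i^T$. The matrix $X_R$ is $X$ with the rows outside $R$ set to zero, and $X_{R,C}$ also has the columns outside $C$ set to zero. The entrywise product is $\circ$, the entrywise absolute value is $|\cdot|$, and $J$ is the all-ones matrix. A matrix is *orthonormal* if its columns are. For orthonormal $U,Q$ of equal size, $\mathrm{dist}(U,Q)=\|(I-UU^T)Q\|$; this is symmetric and depends only on the spans. The symbol $\lesssim$ hides absolute constants. "W.h.p." means with probability tending to one.

## 2 Problem Formulation and Assumptions

Let $M=U^*\Sigma^*V^{*T}$ have singular values $\sigma_1^*\ge\dots\ge\sigma_k^*>0$, and put $\nu=\sqrt{\mu_0k/n}$. We use the two assumptions of [GLZ17]. The first is always in force.

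- **Assumption 1.** $\|U^*\|_{2,\infty}\le\nu$ and $\|V^*\|_{2,\infty}\le\nu$.
- **Assumption 2.** For a constant $\delta\in(0,1)$, a uniformly random $d$-subset $S\subseteq[n]$ satisfies $\|\frac nd\sum_{i\in S}u_i^*u_i^{*T}-I\|\le\delta$ w.h.p., and the same holds for $V^*$.

The entries are observed on $\Omega_0\cup\Omega_1$. Here $\Omega_0$ is a uniformly random $d$-regular bipartite graph on the rows and columns. The multigraph $\Omega_1$ is a union of further independent random regular bipartite graphs whose degrees sum to $D$. This includes the model of [GLZ17], and there are at most $(d+D)n$ samples.

Samples are stored in adjacency lists, and a full output is given in factored form. We count real arithmetic, memory accesses and draws from standard distributions at unit cost. Decompositions of $O(k)\times O(k)$ matrices cost $\mathrm{poly}(k)$. Expected times refer to the algorithm's own randomness, given a sample satisfying (1) below.

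Let $H$ be $n/d$ times the biadjacency matrix of $\Omega_0$, so that its rows and columns sum to $n$. By [Pud15, Corollary 1.6], the second singular value of the biadjacency matrix is w.h.p. at most $2\sqrt{d-1}+0.84$. Hence w.h.p.
$$\|H-J\|\le\omega n,\qquad \omega=3/\sqrt d.\tag{1}$$
We assume (1) in all upper bounds. Put $\eta=\omega\mu_0k^2$, so that $\omega n\nu^2=\eta/k$. Our hypotheses on $d$ make $\eta$ smaller than any prescribed absolute constant.

The *mass* of $S\subseteq[n]$ is $\mathsf m(S)=\nu^2|S|$. If the columns of $W$ lie in the span of $U^*$, or in that of $V^*$, then
$$\|W\|_{2,\infty}\le\nu\|W\|,\qquad \|W_S\|_F^2\le\mathsf m(S)\|W\|^2.\tag{2}$$
The *energy* of a matrix $N$ is $\|N\|_H^2=\sum_{ij}H_{ij}N_{ij}^2$. The energy of a row or column is its share of this sum. For a column index $j$ let $\Gamma_j(U)=\sum_iH_{ij}u_iu_i^T$. For a row index $i$ let $\Gamma_i(V)=\sum_jH_{ij}v_jv_j^T$.

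We record four consequences of (1), which also hold with rows and columns exchanged. Applying (1) to each coordinate gives, for matrices or vectors $f_i$,
$$\sum_j\Big\|\sum_i(H_{ij}-1)f_i\Big\|_F^2\le\omega^2n^2\sum_i\|f_i\|_F^2.\tag{3}$$
In particular,
$$\sum_j\|\Gamma_j(U)-U^TU\|_F^2\le\omega^2n^2\|U\|_{2,\infty}^2\|U\|_F^2.\tag{4}$$
Let $N=BV^T$. Use (3) and Cauchy–Schwarz to pair $x_ib_i$ with $y_jv_j$ for unit vectors $x,y$, and then to pair $b_ib_i^T$ with $v_jv_j^T$. This gives
$$\begin{aligned}\|H\circ N-N\|&\le\omega n\|B\|_{2,\infty}\|V\|_{2,\infty},\\ \big|\|N\|_H^2-\|N\|_F^2\big|&\le\omega n\|B\|_{2,\infty}\|V\|_{2,\infty}\|B\|_F\|V\|_F.\end{aligned}\tag{5}$$
The first line is the estimate of [BJ14, Theorem 4.1]. Finally, if $x$ has at most $\omega^2n$ nonzero entries, then
$$\big\|H|x|\big\|\le\sqrt n\|x\|_1+\omega n\|x\|\le2\omega n\|x\|.\tag{6}$$

## 3 Main Results

The algorithm keeps a set $R$ of rows, an orthonormal matrix $U=U_R$, and an error bound $\tau$. Set
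$$\theta=1/40,\qquad\sigma=\theta\tau/\sqrt k,\qquad\xi=100\nu\tau,\qquad\zeta=3\xi\nu.$$
It uses the following operators.

**Cut$(Z,s)$** returns the left singular vectors of $Z$ with singular value at least $s$.

**Erase$(C,\bar V)$** returns the set $C'=\{j\in C:\|\bar v_j\|\le3\nu\}$ and an orthonormal basis of the span of $\bar V_{C'}$.

**Fit$(U)$** returns $C=\{j:\|\Gamma_j(U)-I\|\le1/2\}$ and the matrix $Z=Z_C$ with rows $z_j=\Gamma_j(U)^{-1}\sum_iH_{ij}M_{ij}u_i$ for $j\in C$.

**Trim$(E)$** modifies the entries of $E$ on $\Omega_0$ in four passes.

1. Set to zero all rows of energy above $\xi^2$.
2. Set to zero all columns whose remaining energy is above $\xi^2$.
3. Give each row and column the weight $w=(1+n\cdot\text{energy}/\tau^2)^{1/2}$. Set to zero the rows $i$ with $\sum_jH_{ij}w_j^2>9n$ and the columns $j$ with $\sum_iH_{ij}w_i^2>9n$.
4. Clip all entries to $[-\zeta,\zeta]$.

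**Spec$(Y)$** is the randomized routine of Theorem 4.7(a), run with the weights $w$. It returns an orthonormal matrix with at most $k$ columns.

**Repair$(\gamma,b)$** acts on a matrix $X=X_{R,C}$ with error bound $\tau$. Put $\lambda=4\tau\sqrt{n/b}$ and $\|z\|_i^2=\sum_{j\in C}H_{ij}z_j^2$. Let $m_i$ be the $i$th row of $M_{[n],C}$. A row $i\notin R$ is added to $R$ if
$$\|X^Ty\|_i^2+\lambda^2\|y\|^2\ge\tfrac\gamma2\|X^Ty\|^2\quad\text{for all }y.\tag{7}$$
It is then filled with $X^Ty_i$, where $y_i$ minimizes $\|X^Ty-m_i\|_i^2+\lambda^2\|y\|^2$. All rows are treated using the same $X$. If $X=UZ^T$ with $U$ orthonormal, both tasks are $k\times k$ problems in $U^Ty$. Columns are repaired symmetrically. Repair can also be run on $\Omega_1$, with $H$ replaced by $n/D$ times its biadjacency matrix.

> **Erasure Alternating Minimization ($\mathcal{EAM}$)**
>
> **Initialize.** Let $R=[n]$, let $U$ have no columns, and let $\tau=2\sqrt k\,n\max_{(i,j)\in\Omega_0}|M_{ij}|$.
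>
> **Loop.** Perform an even number of rounds:
>
> 1. Compute $(C,Z)=\mathrm{Fit}(U)$, $\tilde E=\mathrm{Trim}(M_{R,C}-UZ^T)$ and $Y=H\circ\tilde E$.
> 2. Compute $Q=\mathrm{Spec}(Y/\sigma)$. Obtain $\tilde Q$ from $Q_R$ by setting to zero the rows of norm above $3\xi/\sigma$. Put $U^+=[\,U,\ \mathrm{Cut}((I-UU^T)\tilde Q,\theta)\,]$. Repeat this step independently until
> $$\|\tilde E\|_H^2-\|U^{+T}Y\|_F^2\le49\theta^2\tau^2.\tag{8}$$
> 3. Compute $(C_1,Z^+)=\mathrm{Fit}(U^+)$. Replace $(R,U)$ by $\mathrm{Erase}(C_1,\mathrm{Cut}(Z^+,\sigma))$, halve $\tau$, and exchange the roles of rows and columns.
>
> **Output.** Compute $(C,Z)=\mathrm{Fit}(U)$ and $X=UZ^T$. Apply Repair to rows and columns, and return the result $\hat M$.

The number of rounds and the parameters of Repair are specified in Section 4.2.

The algorithm of [GLZ17] regularizes an ill-conditioned local regression, which introduces a bias. Here such an index is erased for one round, so the error on the remaining indices keeps contracting while $\Omega_0$ is reused. Step 2 finds the directions that become visible at scale $\tau$. The test (8) certifies them, so a failure of Spec costs time but cannot cause a wrong answer.

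For $0\le\beta<1$ let
$$h_\beta=-\log\Big(1-\frac{1-\beta}{\mu_0k}\Big)\ \ge\ \frac{1-\beta}{\mu_0k}.$$
Below, $C_0$ is a large absolute constant and $\epsilon\in(0,2/3)$ is fixed.

**Theorem 3.1.** *Let $M$ satisfy Assumption 1. Its condition number is arbitrary and may depend on $n$.*

*(a) Let $\beta\in(0,1/2]$, and suppose that*
$$d\ge C_0\mu_0^2k^4/\beta,\qquad D\ge h_\beta^{-1}\log(200\mu_0k^2/\epsilon^2).\tag{9}$$
*Then $\mathcal{EAM}$ returns an $\epsilon$-approximation of rank at most $k$ w.h.p., in expected time $O(n(D+\log(1/\epsilon)))$.*

*(b) Suppose that Assumption 2 also holds, with $d\ge C_0\mu_0^2k^4/(1-\delta)^2$. Then the same conclusion holds with $D=0$.*

*For large $n$, the constants in the time bounds are polynomial in $d$ and independent of $\epsilon$ and $M$.*

A *completion oracle* is a data structure that fixes a matrix $\hat M$ during preprocessing. It then returns $\hat M_{ij}$ on query $(i,j)$, and may read further samples to do so.

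**Theorem 3.2.** *Let $M$ satisfy Assumption 1 and $\sigma_1^*/\sigma_k^*\le\kappa$ for a constant $\kappa$. Fix $\alpha\in(0,1/2)$. Assume (9) and $d\ge(C_0\kappa\mu_0k)^{6/\alpha}$. Let $q=q(n)\to\infty$ with $q\le n^{1/2-\alpha}$. Then there is a completion oracle with expected preprocessing time $O(n/q^{1-\alpha})$ and query time $O(q)$ whose matrix is an $\epsilon$-approximation w.h.p. The hidden constants depend on $d$, $D$ and $\epsilon$.*

Taking $q=n^{1/2-\alpha}$, one can compute any entry from scratch in expected time $O(n^{1/2+2\alpha})$. The next theorem gives the corresponding lower bounds.

**Theorem 3.3.** *(a) Let $d,D$ be constants and $k=\mu_0=1$. Suppose a completion oracle gives an $\epsilon$-approximation w.h.p. for every $M$ satisfying Assumption 1. If its expected preprocessing time is $T$ and its query time is $q\ge1$, then $(T+q)q=\Omega(n)$.*

*(b) Let $\mu_0>1$, and let $\bar d$ be a constant. Suppose a method observes at most $\bar dn$ entries, chosen independently of $M$, and gives an $\epsilon$-approximation w.h.p. for every $M$ satisfying Assumption 1 with $\kappa=1$. Then $\bar d\ge h_0^{-1}\log(1/(2\epsilon^2))-1$.*

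Since $\beta$ is arbitrary in (9), the optimal number of samples per row is $(2+o(1))h_0^{-1}\log(1/\epsilon)$ as $\epsilon\to0$, for $\mu_0>1$. Both of our algorithms attain it.

## 4 Analysis of the $\mathcal{EAM}$ Algorithm

### 4.1 Initialization

The loop maintains the following invariant.

**Definition 4.1.** A pair $(R,U)$ is a *$\tau$-frame* for $M$ if $U=U_R$ is orthonormal with at most $k$ columns and
$$\|U\|_{2,\infty}\le4\nu,\qquad\mathsf m(R^c)\le1/100,\qquad\|(I-UU^T)M_R\|_F\le\tau.$$
An *enlargement* of the frame is an orthonormal matrix $U^+=U^+_R$ with at most $2k$ columns, including those of $U$, such that $\|U^+\|_{2,\infty}\le10^6\sqrt k\,\nu$ and
$$\|MT\|_F\le3\|U^{+T}MT\|_F+12\theta\tau\quad\text{whenever }\|T\|\le1.\tag{10}$$

By (5), $\|H\circ M-M\|\le\eta\|M\|$. Therefore
$$\|M\|\le2\|H\circ M\|\le2n\max_{\Omega_0}|M_{ij}|\le2\mu_0k\|M\|.$$
The initial $\tau$ thus lies between $\|M\|_F$ and $2\mu_0k^{3/2}\|M\|_F$, and the initial pair is a $\tau$-frame.

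Two elementary lemmas will be used repeatedly.

**Lemma 4.2.** *Let $U=U_R$ be orthonormal with at most $2k$ columns. Suppose $\|U\|_{2,\infty}\le a\nu$ and $\|(I-UU^T)M_R\|_F\le\tau$. Then $(C,Z)=\mathrm{Fit}(U)$ satisfies*
$$\mathsf m(C^c)\lesssim a^2\eta^2/k,\qquad Z=(M^TU)_C+\Delta,\qquad\|\Delta\|_F\lesssim a\eta\tau/k.$$

*Proof.* The first bound follows from (4). Write $(I-UU^T)M_R=BV^{*T}$, so that $\|B\|_F\le\tau$ and $\sum_iu_ib_i^T=0$. For $j\in C$, the $j$th row of $\Delta$ is $\Gamma_j(U)^{-1}(\sum_iH_{ij}u_ib_i^T)v_j^*$. By (3),
$$\|\Delta\|_F^2\le4\nu^2\omega^2n^2\sum_i\|u_i\|^2\|b_i\|^2\le4a^2\eta^2\tau^2/k^2.\qquad\square$$

**Lemma 4.3.** *Let $\bar V=\bar V_C=V_0+V_1$ be orthonormal, with $\|V_0\|_{2,\infty}\le2\nu$ and $\|V_1\|_F\le1/10$. Then $(C',V)=\mathrm{Erase}(C,\bar V)$ satisfies $\mathsf m(C\setminus C')\le\|V_1\|_F^2$ and $\|V\|_{2,\infty}\le4\nu$. For every matrix $N$,*
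$$\|(I-VV^T)N_{C'}\|_F\le\|(I-\bar V\bar V^T)N\|_F.$$

*Proof.* At an erased index $j$, the row of $V_1$ has norm at least $\|\bar v_j\|/3>\nu$. This bounds the erased mass, and shows that the erased part of $\bar V$ has norm at most $0.3$. So the least singular value of $\bar V_{C'}$ is at least $0.95$, and $\|V\|_{2,\infty}\le3\nu/0.95$. For the last claim, the columns of $\bar V_{C'}\bar V^TN$ lie in the span of $V$, and their difference from $N_{C'}$ is $((I-\bar V\bar V^T)N)_{C'}$. $\square$

### 4.2 Convergence of $\mathcal{EAM}$. Proof of Theorem 3.1

The next two propositions describe one round. The first is proved in Section 4.3.

**Proposition 4.4.** *Given a $\tau$-frame, Steps 1 and 2 take expected time $O(n)$, and their output is always an enlargement.*

**Proposition 4.5.** *Given an enlargement of a $\tau$-frame for $M$, Step 3 returns a $(\tau/2)$-frame $(C',V)$ for $M^T$ with $\mathsf m(C'^c)\lesssim\eta^2$.*

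*Proof.* Lemma 4.2 with $a=10^6\sqrt k$ gives $\mathsf m(C_1^c)\lesssim\eta^2$ and $Z^+=(M^TU^+)_{C_1}+\Delta$ with $\|\Delta\|_F\lesssim\eta\sigma$. The first summand has rank at most $k$ and $\|\Delta\|<\sigma$. Hence $\bar V=\mathrm{Cut}(Z^+,\sigma)$ has at most $k$ columns.

Write $\bar V=Z^+K$ with $\|K\|\le1/\sigma$. Put $V_0=(M^TU^+K)_{C_1}$ and $V_1=\Delta K$. Then $\|V_1\|_F\lesssim\eta$, so $\|V_0\|\le1.1$. By (2), $\|M^TU^+K\|\le2$ and then $\|V_0\|_{2,\infty}\le2\nu$. Lemma 4.3 now gives the bounds on mass and row norms.

The same lemma bounds the new residual by $\|MT\|_F$, where $T=I_{C_1}(I-\bar V\bar V^T)$. We have
$$\|U^{+T}MT\|_F=\|(I-\bar V\bar V^T)(Z^+-\Delta)\|_F\le\sqrt{2k}\,\sigma+\|\Delta\|_F\le2\theta\tau.$$
By (10), $\|MT\|_F\le18\theta\tau<\tau/2$. $\square$

Call a triple $(R,C,X)$ *$\tau$-accurate* if $X=X_{R,C}$ has rank at most $k$ and $\|M_{R,C}-X\|_F\le\tau$. Call row $i$ *eligible* if $\Gamma_i(V_C^*)\succeq\gamma I$, and column $j$ eligible if $\Gamma_j(U_R^*)\succeq\gamma I$. The following lemma holds on either $\Omega_0$ or $\Omega_1$. It is proved in Appendix A.

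**Lemma 4.6.** *Let $(R,C,X)$ be $\tau$-accurate with $\mathsf m(R^c)\le1/2$. Let $0<\gamma\le1$ and $0<b\le n$. After $\mathrm{Repair}(\gamma,b)$, at most $b$ eligible rows are missing, and the new triple is $\tau'$-accurate with*
$$\tau'^2\lesssim\frac{\mu_0k}{\gamma}\Big(1+\frac{|R^c|}b\Big)\tau^2.$$

*Proof of Theorem 3.1.* Let $\epsilon'\in(0,1/2)$. By the two propositions and Lemma 4.2, $O(\log(1/\epsilon'))$ rounds and the final Fit give a $2\tau$-accurate triple with
$$2\tau\le\epsilon'\|M\|_F,\qquad\mathsf m(R^c)+\mathsf m(C^c)\lesssim\eta^2.\tag{11}$$
The expected time is $O(n\log(1/\epsilon'))$. By (2),
$$\|M-M_{R,C}\|_F^2\le\big(\mathsf m(R^c)+\mathsf m(C^c)\big)\|M\|^2.$$
So it suffices to reduce the missing mass to $\epsilon^2/4$ while keeping the triple $(\epsilon\|M\|_F/2)$-accurate.

*(a)* Condition on the triple in (11), which is independent of $\Omega_1$. Its missing mass is at most $\beta/2$. Set
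$$\vartheta=\log(2/\beta),\qquad\gamma=\min\{1,\mu_0k/(D\vartheta)\},\qquad b=\epsilon^2n/(32\mu_0k).$$
Repair the rows and then the columns, both on $\Omega_1$.

Suppose first that the neighbors $j_1,\dots,j_D$ of a row are independent and uniform. Let $P_l=\mathbf 1\{j_l\in C\}\,v_{j_l}^*v_{j_l}^{*T}/\nu^2$. Then $0\preceq P_l\preceq I$ and $\mathbb EP_l\succeq\frac{1-\beta/2}{\mu_0k}I$. By convexity,
$$\mathbb Ee^{-\vartheta P_l}\preceq I-(1-e^{-\vartheta})\,\mathbb EP_l\preceq e^{-h_\beta}I.$$
If the row is ineligible, then $\sum_lP_l$ has an eigenvalue below $1/\vartheta$. Following [AW02], we iterate the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. The probability of ineligibility is at most
$$e\,\mathbb E\operatorname{tr}e^{-\vartheta\sum_lP_l}\le ek\,e^{-h_\beta D}\le\frac b{2n}.$$

Each graph in $\Omega_1$ has a law invariant under relabeling the columns. In each of them, all but $o(n^2)$ pairs of rows have disjoint neighborhoods. Hence the neighbors of two randomly chosen rows are within total variation distance $o(1)$ of $2D$ independent uniform indices. The fraction of ineligible rows therefore has mean at most $b/(2n)+o(1)$ and variance $o(1)$. W.h.p. at most $b$ rows are ineligible. The same holds for columns, and enlarging $R$ preserves their eligibility.

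By Lemma 4.6, the final missing mass is at most $4b\nu^2=\epsilon^2/8$. The two repairs multiply the error by $O(D/\epsilon^2)$. Taking $\epsilon'$ to be a small multiple of $\epsilon^3/D$ proves (a).

*(b)* Put $\gamma=(1-\delta)/2$. Call row $i$ *sound* if $\Gamma_i(V^*)\succeq2\gamma I$, and define sound columns likewise. Each neighborhood is a uniform $d$-subset. By Assumption 2 and Markov's inequality, the number $u$ of unsound indices is $o(n)$ w.h.p.

A sound row is eligible unless $\nu^2\sum_{j\notin C}H_{ij}>\gamma$. Since $\mathsf m(C^c)\le\gamma/2$, inequality (3) bounds the number of such rows by $4\eta^2|C^c|/\gamma^2\le|C^c|/8$.

We now iterate, as in the decoding of expander codes [SS96]. Let $g=|R^c|+|C^c|$, and stop if $g=0$. Otherwise repair rows and columns on $\Omega_0$ with $b=g/8$. This replaces $g$ by at most $u+g/2$ and multiplies the error by a factor $\lesssim\mu_0k/\gamma$. After $O(\log(1/\epsilon))$ sweeps, the missing mass is at most $2u\nu^2+\epsilon^2/8\le\epsilon^2/4$. It suffices to take $\epsilon'=\epsilon^{O(1)}$. $\square$

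### 4.3 Enlarging a frame. Proof of Proposition 4.4

We first state the spectral result on which both time bounds rest. It is proved in Section 4.4.

**Theorem 4.7.** *Let $Y\in\mathbb R^{n\times n}$ have at most $d$ nonzero entries in each row and column, and let $A=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Suppose that, for constants $L,\bar w\ge1$ and $0<\rho\le1/(4L)$:*

- *(S1) $|A|w\le Lw$ for a given vector $w\in[1,\bar w]^{2n}$;*
- *(S2) $\|Ax\|\le\rho\|x\|$ whenever $x$ has at most $\omega^2n$ nonzero entries;*
- *(S3) $\sigma_{k+1}(Y)\le1$.*

*Then the following hold for large $n$.*

*(a) In expected time $n\cdot\mathrm{poly}(d,k,L,\bar w)$ one can compute an orthonormal $Q$ with at most $k$ columns such that $\|(I-QQ^T)Y\|\le3$ with probability at least $1/2$.*

*(b) Suppose $\sigma_k(Y)>2$. Let $t\to\infty$ with $d^{2t}\le n^{1-\alpha}$ for a fixed $\alpha>0$. In expected time $O(\log^2n+nt(8L^2\rho^2)^t)$ one can fix a matrix $X\in\mathbb R^{n\times k}$, any row of which can then be computed in time $O(t(L^2/(2\rho^2))^t)$. W.h.p. $X$ has rank $k$, and its span is at distance $o(1)$ from that of the top $k$ left singular vectors of $Y$.*

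The next lemma, proved in Appendix B, says that the trimmed residual meets these conditions and is close to a matrix of rank at most $k$.

**Lemma 4.8.** *Let $(R,U)$ be a $\tau$-frame and $F=(I-UU^T)M_R$. There are sets $R'\subseteq R$ and $C'$, with $\mathsf m(R\setminus R')\le1/100$ and $\mathsf m(C'^c)\le1/100$, such that $F'=F_{R',C'}$ and the matrices of Step 1 satisfy*
$$\|F'\|_{2,\infty}\le3\xi,\qquad\|Y-F'\|\lesssim\sqrt\eta\,\sigma,\qquad\big|\|\tilde E\|_H^2-\|F'\|_F^2\big|\lesssim\eta\tau^2.$$
*Moreover, $Y/\sigma$ satisfies (S1)–(S3) with $L=3\sqrt k/\theta$, $\rho=1/(4L)$ and $\bar w\lesssim\sqrt{\mu_0k}$.*

*Proof of Proposition 4.4.* Let $P=U^+U^{+T}$. Whatever Spec returns, the new columns of $U^+$ have the form $(I-UU^T)\tilde QK$ with $\|K\|\le1/\theta$. They are supported on $R$, and their rows have norm at most $(3\xi/\sigma+4\nu)/\theta$. So only (10) and the running time need proof. By Lemma 4.8,
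$$\Big|\|\tilde E\|_H^2-\|U^{+T}Y\|_F^2-\|(I-P)F'\|_F^2\Big|\lesssim\sqrt\eta\,\tau^2.\tag{12}$$

*A successful call passes the test.* Suppose $\|(I-QQ^T)Y\|\le3\sigma$. Since $F'$ has rank at most $k$, we get $\|(I-QQ^T)F'\|_F\le4\sqrt k\sigma=4\theta\tau$. At most $k\sigma^2/(9\xi^2)$ rows of $Q$ have norm above $3\xi/\sigma$. On those rows $F'$ has Frobenius norm at most $\theta\tau$, and outside $R$ it vanishes. Thus $\|F'-\tilde QQ^TF'\|_F\le5\theta\tau$.

As $\|(I-P)\tilde Q\|\le\theta$, it follows that $\|(I-P)F'\|_F\le6\theta\tau$. By (12), the test (8) passes. The expected number of calls is at most two, and the expected time is $O(n)$.

*Passing the test implies (10).* By (8) and (12), $\|(I-P)F'\|_F\le8\theta\tau$. The rows of $(I-P)F_{R'}$ lie in the span of $V^*$, so (2) gives $\|(I-P)F_{R'}\|_F\le9\theta\tau$. Let $\|T\|\le1$, $W=MT$ and $S=R\setminus R'$. Then
$$W=W_{R^c}+PW+(I-P)F_{R'}T+(I-P)\big(W_S-U_SU^TW\big).$$
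By (2), each of $W_{R^c}$ and $W_S$ has Frobenius norm at most $\|W\|_F/10$. Hence $0.8\|W\|_F\le2\|U^{+T}W\|_F+9\theta\tau$, which implies (10). $\square$

### 4.4 A multilevel power method. Proof of Theorem 4.7

For an integer *level* $l\ge1$, put
$$p_l=(2\rho)^{4l},\qquad s_l=\big\lceil(L^2/(2\rho^2))^l\big\rceil.$$
Let $S$ be a diagonal matrix with independent entries, equal to $1/p_l$ with probability $p_l$ and to zero otherwise.

Consider the walk on $[2n]$ that moves from $i$ to $j$ with probability $|A_{ij}|w_j/(Lw_i)$, and dies with the remaining probability. It is well defined by (S1). If a walk from $i$ survives $l$ steps and ends at $j$, its *value* is $L^l(w_i/w_j)e_j$ times the product of the signs of the entries it traversed. Otherwise its value is zero. The expected value is $A^le_i$.

Let $\mathcal W$ have independent columns, the $i$th being the average value of $s_l$ independent walks from $i$. Define $\mathcal W'$ in the same way, except that all columns are generated from one shared list of $ls_l$ random numbers. With $S,\mathcal W,\mathcal W'$ independent, a *step of level $l$* is the random matrix
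$$T=\mathcal W'^T\mathcal WS.$$
By parity, $T$ preserves the space $\mathbb R^n$ of vectors supported on the first $n$ coordinates. On this space $A^{2l}=(YY^T)^l$.

**Lemma 4.9.** *If $d^{2l}\le\omega^2n$, then $\mathbb E\|Tx-A^{2l}x\|^2\le5\bar w^44^{-l}\|x\|^2$ for every fixed $x$.*

*Proof.* Take $\|x\|=1$, and write $p=p_l$, $s=s_l$ and $\Lambda=\bar w^2L^{2l}$. Condition (S1) gives $\|A\|\le L$. The vector $A^re_i$ has at most $d^r$ nonzero entries, so (S2) gives
$$\|A^re_i\|\le\rho^r\qquad(r\le2l).\tag{13}$$
Consequently, if a centered vector $z$ has covariance dominated by a diagonal matrix of trace $v$, then $\mathbb E\|A^rz\|^2\le\rho^{2r}v$.

The value of a walk from $i$ has at most one nonzero coordinate. Its second moment matrix is therefore diagonal, with $j$th entry $L^l(|A|^l)_{ij}w_i/w_j$. By (S1), these numbers sum to at most $\Lambda$, whether over $i$ or over $j$. Thus, for fixed $y$, the covariance of $\mathcal Wy$ is dominated by a diagonal matrix of trace at most $\Lambda\|y\|^2/s$. Summing the variances of the coordinates also gives $\mathbb E\|(\mathcal W'^T-A^l)y\|^2\le\Lambda\|y\|^2/s$. This last bound needs no independence between columns.

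The covariance of $Sx$ is diagonal with trace at most $1/p$, and $\mathbb E\|Sx\|^2=1/p$. Now
$$Tx-A^{2l}x=A^{2l}(S-I)x+A^l(\mathcal W-A^l)Sx+(\mathcal W'^T-A^l)\mathcal WSx$$
is a sum of martingale differences. Its expected squared norm is at most
$$\frac{\rho^{4l}}p+\frac{\rho^{2l}\Lambda}{sp}+\frac\Lambda s\Big(L^{2l}+\frac{\rho^{2l}}p+\frac\Lambda{sp}\Big).$$
We have $sp\ge(8L^2\rho^2)^l$, $s^2p\ge(4L^4)^l$ and $\rho L\le1/4$. So the five terms are at most $\bar w^4$ times $16^{-l}$, $8^{-l}$, $8^{-l}$, $8^{-l}$ and $4^{-l}$, respectively. $\square$

*Proof of Theorem 4.7.* Given $t$, let $t_0=t+\lceil4\log_2\log n\rceil$ and $N=\lceil\log^2n\rceil$. Start from a standard Gaussian $n\times k$ matrix. Apply $N$ steps of level $t_0$, and then one step of each level $t_0-1,\dots,t$. All steps are independent. Call the result $X$. If $t$ is constant or as in (b), then $d^{2t_0}\le\omega^2n$ for large $n$, so Lemma 4.9 applies to every step.

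*Running time.* We never form a full iterate, not even the Gaussian one. A step of level $l$ reads only the rows of its input in the support of its matrix $S$. This support is generated by geometric jumps. The step runs $s_l$ walks from each such row and stores the sparse result of applying $\mathcal WS$. Any row of its output then costs $O(ls_l)$.

The next step requests $O(np_l)$ rows in expectation. So the expected cost of a step is $O(1+nl(8L^2\rho^2)^l)$. Since $8L^2\rho^2\le1/2$ and $Nt_02^{-(t_0-t)}=o(t)$, the total is $O(\log^2n+nt(8L^2\rho^2)^t)$.

*Choice of a gap.* Write $\sigma_i=\sigma_i(Y)$. If $\sigma_1\le2$, then every $Q$ satisfies (a). Otherwise consider the singular values from the last one above $2$ to the first one that is at most $1$. By (S3) they form at most $k$ consecutive ratios, whose product is at most $1/2$. Hence there is $m\le k$ with
$$\sigma_m>1,\qquad\sigma_{m+1}\le2,\qquad\sigma_{m+1}\le2^{-1/k}\sigma_m.$$
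In case (b), $m=k$. Let $U$ hold the top $m$ left singular vectors of $Y$. Put $\phi=2^{-t/(2k)}$, and assume $\phi\le1/(100kL)$. At every level, $(\sigma_{m+1}/\sigma_m)^{2l}\le\phi$.

Let $\Xi$ be the first $m$ columns of the Gaussian start. For the analysis we follow two runs with the same steps, one started from $\Xi$ and one from $U$. The current subspace of a run is independent of the next step. By Lemma 4.9 and Markov's inequality, with probability at least $1-20k\bar w^42^{-t}$,
$$\|TV-(YY^T)^lV\|\le\phi\tag{14}$$
at every step of both runs, where $V$ is an orthonormal basis of the current subspace. Assume (14) from now on.

*A run that is close stays close.* Suppose $V$ has $m$ columns and $\sigma_{\min}(U^TV)\ge1/2$. For a unit vector $y$,
$$\|U^TTVy\|\ge(\tfrac12-\phi)\sigma_m^{2l},\qquad\|(I-UU^T)TVy\|\le2\phi\sigma_m^{2l}.$$
So the next subspace has dimension $m$ and is at distance at most $5\phi$ from $U$. By induction, so are all later ones.

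*The Gaussian run becomes close.* For an $n\times m$ matrix, let $\mathrm{vol}$ be the product of its singular values. Put $\pi=\prod_{i\le m}\sigma_i^{2t_0}$. A step multiplies the volume of an iterate of full rank by $\mathrm{vol}(TV)$. In the run from $U$, each step of level $t_0$ satisfies
$$\mathrm{vol}(TV)\ge|\det(U^TTV)|\ge(1-6\phi)^m\pi\ge0.9\pi.$$

Suppose instead that $\sigma_{\min}(U^TV)<1/2$. Let $B$ be $(YY^T)^{t_0}$ with all eigenvalues below $\sigma_m^{2t_0}$ raised to that value. By (14), $TV=B(UU^TV+E)$ with $\|E\|\le2\phi$. Hence
$$\mathrm{vol}(TV)\le\pi(1+2\phi)^{m-1}(\tfrac12+2\phi)\le0.6\pi.\tag{15}$$

Let $\Phi$ be the product of the first $N$ steps, and let $P$ hold its top $m$ right singular vectors. Since $\Xi$ is independent of $\Phi$, the matrix $P^T\Xi$ is standard Gaussian. So w.h.p. $|\det(P^T\Xi)|\ge1/n$ and $\mathrm{vol}(\Xi)\le n^k$. Then
$$\mathrm{vol}(\Phi\Xi)\ge|\det(P^T\Xi)|\prod_{i\le m}\sigma_i(\Phi)\ge\frac{\mathrm{vol}(\Phi U)}n\ge\frac{(0.9\pi)^N}n.$$
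In particular, the Gaussian run keeps full rank during these steps. If it satisfied (15) at all of them, we would have $1.5^N\le n^{k+1}$, which is false for large $n$. So this run reaches $\sigma_{\min}(U^TV)\ge1/2$. The first $m$ columns of $X$ therefore span a subspace at distance at most $5\phi$ from $U$.

*Conclusion.* If $t\to\infty$, then $\phi$ and the failure probability tend to zero. This proves (b).

For (a), we may take $\rho=1/(4L)$. Let $t$ be a large absolute multiple of $k\log(2kL\bar w)$. Replace the last step by $A^{2t}S$, which also satisfies Lemma 4.9 and can be evaluated on all rows in time $\lesssim ndkt$. Let $Q$ be an orthonormal basis of the span of $X$. With probability at least $1/2$,
$$\|(I-QQ^T)Y\|\le5\phi L+\sigma_{m+1}\le3.$$
The factors suppressed in the running time are polynomial in $d$, $k$ and $p_{l-1}/p_l=(2L)^4$. $\square$

### 4.5 Computing entries on demand. Proof of Theorem 3.2

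When $\kappa$ is bounded, one spectral computation suffices and every later operation is local. We first describe the procedure with exact orthonormalization, and then remove that requirement.

*The first frame.* By (5), $\big|\|M\|_H^2-\|M\|_F^2\big|\le\eta\|M\|_F^2$. The quantity $\|M\|_H^2$ is the average over $\Omega_0$ of the numbers $n^2M_{ij}^2\le(\mu_0k)^2\|M\|_F^2$. By Chebyshev's inequality, $\lceil\log n\rceil$ random samples give w.h.p. a number $\tau_0\in[\|M\|_F,2\|M\|_F]$. Set
$$\tau_1=\frac{\tau_0}{8\kappa\sqrt k}\le\frac{\sigma_k^*}4,\qquad Y=\frac{H\circ M}{\tau_1},\qquad L=8\kappa\mu_0k^{3/2},\qquad\rho=2\omega L.$$
The hypothesis on $d$ gives $8\omega L^2\le1$, that is, $\rho\le1/(4L)$. Since $|Y_{ij}|\le LH_{ij}/n$, condition (S1) holds with all weights equal to one, and (S2) follows from (6). By (5), $\|Y-M/\tau_1\|\le\omega L$. Hence $\sigma_k(Y)>2$ and $\sigma_{k+1}(Y)\le1$.

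Here $L^2/(2\rho^2)=d/72$. Choose $t=\lfloor\log q/\log(d/36)\rfloor$. The hypothesis on $d$ also gives $(d/36)^\alpha\ge16L^4\ge36$, so $d^{2t}\le q^{2(1+\alpha)}\le n^{1-\alpha}$. Theorem 4.7(b) provides a matrix $X$ whose rows cost $O(ts_t)=O(q)$ each. The preprocessing time is $O(\log^2n)$ plus
$$O\big(nt(288L^4/d)^t\big)=O\big(n(16L^4)^t/q\big)=O(n/q^{1-\alpha}).\tag{16}$$

Let $U_Y$ hold the top $k$ left singular vectors of $Y$. Then
$$\|(I-U_YU_Y^T)M\|\le2\|H\circ M-M\|\le2\omega\mu_0k\sigma_1^*.$$
So an orthonormal basis $Q$ of the span of $X$ has $\mathrm{dist}(Q,U^*)\le3\omega\mu_0k\kappa$ w.h.p. Apply Lemma 4.3 with $V_0=U^*U^{*T}Q$. We have $\|V_1\|_F\le\omega L\le1/64$ and $\|(I-QQ^T)M\|_F\le\omega L^2\tau_1$. Thus $\mathrm{Erase}([n],Q)$ is a $\tau_1$-frame.

*Steps 1 and 2 can be skipped.* Let $(R,U)$ be a $\tau$-frame with $\tau\le\sigma_k^*/4$. For every $T$,
$$\|(I-UU^T)M_RT\|_F\le\tau\|V^{*T}T\|_F\le\|MT\|_F/4.$$
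Together with (2), this gives $\|U^TMT\|_F\ge0.65\|MT\|_F$. So $U$ has $k$ columns and is its own enlargement. By (2) and Lemma 4.2, all $k$ singular values of $Z^+$ exceed $\sigma_k^*/2$, so Cut merely orthonormalizes.

We repeat Step 3 and finish as in the proof of Theorem 3.1(a). This produces an $\epsilon$-approximation w.h.p. The number of operations does not depend on $n$. Apart from Gram matrices, each operation computes a row, and its membership in $R$ or $C$, from the data at that index and its at most $d+D$ neighbors. An entry of $\hat M$ therefore needs $O(1)$ rows of $X$.

*Estimating the Gram matrices.* During preprocessing, replace each required Gram matrix $Z^TZ$ by $Z^TSZ$, where $S$ is a fresh sampling matrix of level $t$. Each estimate has expected cost $O(np_t\,ts_t)$, which is within (16).

Suppose the span of $Z$ has an orthonormal basis $P+E$ with $\|P\|_{2,\infty}=O(\rho^{2t})$ and $\|E\|_F=o(1)$. Then
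$$\mathbb E\|P^T(S-I)P\|_F^2=O(\rho^{4t}/p_t)=o(1),\qquad\mathbb E\operatorname{tr}(E^TSE)=o(1).$$
It follows that w.h.p. $Z^TSZ$ and $Z^TZ$ agree as quadratic forms up to a factor $1+o(1)$.

This applies to $X$, because (13) and $\sigma_k(Y)>1$ give $\|U_Y\|_{2,\infty}\le\rho^{2t}$. The same inequality shows $n^{-1/2}\le\rho^{2t}$. So it also applies to any matrix whose row norms are $O(n^{-1/2})$ times its least singular value. All later factors have this property:

- The output of Fit has rows of norm $O(\sigma_1^*/\sqrt n)$ and least singular value at least $\sigma_k^*/2$.
- For Erase, the property was shown in Lemma 4.3.
- Repair appends rows $U^Ty_i$ to $U$, which cannot decrease its least singular value. Comparison with $y=0$ gives $\|y_i\|\le\|m_i\|_i/\lambda=O(n^{-1/2})$, since $\lambda/\sigma_1^*$ is bounded below for fixed $\epsilon$.

It remains to check the effect of these estimates. Each computed basis is an exactly orthonormal basis of its span, multiplied on the right by $I+o(1)$. Apply the analysis to the exact basis. For a given set $C$, a change of basis alters neither $UZ^T$ nor the span of $Z$. So in Fit and Erase the only effect is that the thresholds $1/2$ and $3\nu$ move by factors $1+o(1)$, index by index. In Repair, the norms $\|y\|$ and $\|X^Ty\|$ are replaced by Euclidean norms within factors $1+o(1)$ of them.

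The proofs of Lemmas 4.2, 4.3 and 4.6 then apply with constants changed by factors $1+o(1)$. The numerical comparisons that they need, $3/0.95<4$ and $25/16<2$, are strict. $\square$

### 4.6 Lower bounds. Proof of Theorem 3.3

*(a)* Let $M=xy^T$ with independent uniform signs $x_i,y_j$. We strengthen the oracle by letting one probe reveal all samples in a row or column. Suppose $(T+q)q=o(n)$ along a subsequence. By Markov's inequality, there is $T'$ with $(T'+q)q=o(n)$ such that preprocessing w.h.p. makes at most $T'$ probes.

Generate the graphs in the configuration model, exposing edges as they are probed. Query a uniformly random pair $(i,j)$. W.h.p. neither index was seen during preprocessing. From now on count both as seen. Each newly exposed edge leads to a previously seen vertex with probability $O((T'+q)/n)$. So w.h.p. this never happens during the query, and $i$ and $j$ remain in different components of the exposed graph. The configuration model gives simple graphs with probability bounded away from zero [Wor99], so the same conclusion holds in our model.

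On this event, reversing all signs in the component of $i$ preserves everything observed and reverses $M_{ij}$. Hence $|\hat M_{ij}-M_{ij}|\ge1$ with probability at least $1/2-o(1)$. For an $\epsilon$-approximation, the fraction of such entries is at most $\epsilon^2<4/9$. This is a contradiction.

*(b)* We use block matrices, as in [CT10]. Let $m=\lceil n/(\mu_0k)\rceil$, so that $km\le n$ for large $n$. Let $M=\sum_{l\le k}x_ly_l^T$. The vectors $x_l$ have uniformly random disjoint supports of size $m$ and independent uniform signs. The vectors $y_l$ are an independent copy. Then Assumption 1 holds, $\kappa=1$, and $\|M\|_F^2=km^2$.

Given that a row with $r$ samples is nonzero, all its samples vanish with probability $f(r)=\binom{n-r}m/\binom nm$. Its sign is then independent of the observations, so its squared error is at least $m$ with probability at least $1/2$. The function $f$ is decreasing and convex on the integers. By Jensen's inequality, the expected fraction of nonzero rows with squared error at least $m$ is at least $f(\lceil\bar d\rceil)/2$. For an $\epsilon$-approximation this fraction is at most $\epsilon^2$. Letting $n\to\infty$ gives $e^{-h_0\lceil\bar d\rceil}\le2\epsilon^2$. $\square$

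## 5 Conclusions and Open Questions

For fixed rank and incoherence, an explicit approximation can be computed in expected time linear in the optimal number of samples. For bounded condition number, we have also found the trade-off between preprocessing and query time, up to a factor $q^\alpha$.

Three questions remain. The term $\mu_0^2k^4$ in (9) is unlikely to be optimal, and we have not optimized the dependence of the running time on $\mu_0$ and $k$. Is strictly linear time possible with $d$ nearly linear in $\mu_0k$? Next, Theorem 3.2 needs a bounded condition number. Without it, the walks at one scale would have to query the oracle of the previous scale, and we do not know whether the exponent $1/2$ survives. Finally, our time bounds count arithmetic operations, and their bit complexity is open.

## A Proof of Lemma 4.6

Let $E=M_{R,C}-X$ and $r_i^2=\sum_jH_{ij}\|Ee_j\|^2$. Then $\|E^Ty\|_i\le r_i\|y\|$. The columns of $H$ sum to $n$, so $\sum_ir_i^2\le n\tau^2$. Hence at most $b$ rows have $r_i>\lambda/2$.

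Let $i$ be eligible with $r_i\le\lambda/2$. Using $\tau\le\lambda/4$ and the fact that $M_R^Ty$ lies in the span of $V^*$, we get
$$\sqrt\gamma\|X^Ty\|\le\sqrt\gamma\|M_R^Ty\|+\tau\|y\|\le\|M_R^Ty\|_i+\tau\|y\|\le\|X^Ty\|_i+\tfrac34\lambda\|y\|.$$
The square of the right side is at most $\frac{25}{16}(\|X^Ty\|_i^2+\lambda^2\|y\|^2)$. So the row passes (7).

Now let $i$ be any row that passes. Put $y^*=U_R^*(U_R^{*T}U_R^*)^{-1}u_i^*$. Then $M_{R,C}^Ty^*=m_i$ and $\|y^*\|^2\le2\nu^2$. The objective at $y^*$ is therefore at most $2\nu^2(r_i^2+\lambda^2)$. Expanding this nonnegative quadratic about its minimizer $y_i$, and using (7), gives
$$\tfrac\gamma2\|X^T(y_i-y^*)\|^2\le\|X^T(y_i-y^*)\|_i^2+\lambda^2\|y_i-y^*\|^2\le2\nu^2(r_i^2+\lambda^2).$$
Also $\|X^Ty^*-m_i\|^2\le2\nu^2\tau^2$. Hence $\|X^Ty_i-m_i\|^2\lesssim\nu^2(r_i^2+\lambda^2)/\gamma$. Summing over the added rows gives the error bound. These rows lie in the row space of $X$, so the rank does not increase. $\square$

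## B Proof of Lemma 4.8

We need a bound on the spectral norm of a trimmed matrix.

**Lemma B.1.** *Suppose $|N_{ij}|\le2\zeta$ on $\Omega_0$, and every row and column of $N$ has energy at most $2\xi^2$. Then*
$$\|H\circ N\|\lesssim\|N\|_H+\xi\sqrt{\omega n}+\zeta\omega n.$$

*Proof.* We bound $\sum_{ij}H_{ij}|N_{ij}|x_iy_j$ for nonnegative unit vectors $x,y$. Call a coordinate *large* if its square exceeds $1/(\omega n)$. Each vector has at most $\omega n$ large coordinates. The fourth powers of its small coordinates sum to at most $1/(\omega n)$.

Over pairs of small coordinates, (1) gives $\sum H_{ij}x_i^2y_j^2\le2$. By Cauchy–Schwarz, these pairs contribute at most $\sqrt2\|N\|_H$.

Over pairs of large coordinates, (1) gives $\sum H_{ij}x_iy_j\le2\omega n$. These pairs contribute at most $4\zeta\omega n$.

Over pairs with $x_i$ large and $y_j$ small, (1) gives $\sum H_{ij}y_j^2\le2\omega n$, while $\sum H_{ij}N_{ij}^2x_i^2\le2\xi^2$. These pairs contribute at most $2\xi\sqrt{\omega n}$. The remaining pairs are symmetric. $\square$

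*Proof of Lemma 4.8.* Write $F=BV^{*T}$ with $\|B\|_F\le\tau$. By Lemma 4.2, the input to Trim is $E=B(V_C^*)^T-U\Delta^T$. Moreover,
$$\mathsf m(C^c)\lesssim\eta^2,\qquad\|U\Delta^T\|_H^2\le\tfrac32\|\Delta\|_F^2\lesssim\eta^2\tau^2/k^2,$$
because $\Gamma_j(U)\preceq\frac32I$ for $j\in C$.

*Exceptional indices.* Let $S_0$ be the set of rows with $\|\Gamma_i(V_C^*)-I\|>1/2$. Since $\|V_C^{*T}V_C^*-I\|\le1/4$, inequality (4) gives $\mathsf m(S_0)\lesssim\eta^2/k$. Call an index *exceptional* if it lies in $S_0$, or if it is a row or column in which $U\Delta^T$ has energy above $\xi^2$. The number $g$ of exceptional indices satisfies
$$g\nu^2\lesssim\eta^2/k,\qquad g\xi^2\lesssim\eta^2\tau^2/k.\tag{17}$$

*Trimmed indices.* Outside $S_0$, the energy of $E$ is at most $(\sqrt{3/2}\,\tau+\|U\Delta^T\|_H)^2\le2\tau^2$. So the first pass removes mass at most $2\cdot10^{-4}+\mathsf m(S_0)$. By (17), it leaves energy at most $3\tau^2$. The second pass then removes mass at most $3\cdot10^{-4}$.

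On each side of the graph, the weights satisfy $\sum w^2\le4n$ and $1\le w^2\lesssim\mu_0k$. Apply (3) to their squares. It shows that the third pass removes $\lesssim\omega^2\mu_0kn$ indices, of mass $\lesssim\eta^2$.

Let $R'\subseteq R$ and $C'\subseteq C$ consist of the indices that are neither removed nor exceptional. They satisfy the stated mass bounds.

*Approximation.* For $i\in R'$, both $E$ and $U\Delta^T$ have energy at most $\xi^2$ in row $i$. Hence $\frac12\|b_i\|^2\le b_i^T\Gamma_i(V_C^*)b_i\le4\xi^2$, and $\|b_i\|\le3\xi$. This gives $\|F'\|_{2,\infty}\le3\xi$ and $|F'_{ij}|\le\zeta$. By (5),
$$\|H\circ F'-F'\|\le\omega n\zeta\lesssim\eta\tau/k,\qquad\big|\|F'\|_H^2-\|F'\|_F^2\big|\lesssim\eta\tau^2.\tag{18}$$

Let $N=\tilde E-F'$ on $\Omega_0$. Clipping is a contraction that fixes $F'_{ij}$, so $|N_{ij}|\le|(U\Delta^T)_{ij}|$ on $R'\times C'$. Elsewhere $N_{ij}=\tilde E_{ij}$, which vanishes unless $i$ or $j$ is exceptional. Thus $N$ meets the hypotheses of Lemma B.1, and
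$$\|N\|_H^2\le\|U\Delta^T\|_H^2+g\xi^2\lesssim\eta^2\tau^2/k.$$
Since $\xi\sqrt{\omega n}=100\tau\sqrt{\eta/k}$, Lemma B.1 gives $\|H\circ N\|\lesssim\sqrt\eta\,\sigma$. Combining these two bounds with (18) proves the claims on $\|Y-F'\|$ and $\|\tilde E\|_H^2$.

*Conditions (S1)–(S3).* For a row that survives the third pass, Cauchy–Schwarz gives
$$\sum_j|Y_{ij}|w_j\le\Big(\sum_jH_{ij}\tilde E_{ij}^2\Big)^{1/2}\Big(\sum_jH_{ij}w_j^2\Big)^{1/2}\le\frac{\tau w_i}{\sqrt n}\cdot3\sqrt n=L\sigma w_i.$$
The other rows vanish, and columns are symmetric. This proves (S1). By (6), condition (S2) holds with constant $2\omega n\zeta/\sigma\lesssim\eta/\sqrt k$, which is at most $1/(4L)$ for small $\eta$. Finally, $F'$ has rank at most $k$ and $\|Y-F'\|\le\sigma$, which proves (S3). $\square$
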